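\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{\sf Exact almost linear rates for definable averaged operators:\\
a transition at the entropic error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

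\begin{abstract}
We determine the worst-case asymptotic behavior of the iteration $x^{k+1}=Tx^k$ for the
following class: $T$ is an averaged operator on a Euclidean space, it satisfies an error bound
whose regularity function $\psi$ has Karamata index one and is non-Lipschitzian, and $T$ and
$\psi$ are definable in a common o-minimal structure. The number of iterations is bounded by an
explicit integral, and this bound is attained in the plane, leading constant included. It follows
that the iteration count of Liu and Louren\c{c}o has the optimal order for this class if and only
if $\psi(t)=O(t\ln(1/t))$, that is, if and only if the error bound is at least as good as the
entropic one. For $\psi(t)=\kappa t\ln^q(1/t)$ with $q>0$, the worst-case rate is
$\exp(-(c+o(1))k^{1/(1+q+\min\{q,1\})})$ with an explicit $c$. For $q>1$ this improves the
exponent from $1/(2q+1)$ to $1/(q+2)$. The gain is due to definability: for each $q>1$, a
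non-definable planar operator with the same error bound converges with exponent $1/(2q+1)$.
\end{abstract}

\section{Introduction}
The subject of this paper is the iteration
\begin{equation}\label{eq:iter}
x^{k+1}=Tx^k,\qquad k\ge 0,
\end{equation}
where $T$ is an $\alpha$-averaged operator, $\alpha\in(0,1)$, on a finite-dimensional Euclidean
space $\E$ and $F:=\Fix T$ is nonempty. The proximal point and Douglas--Rachford methods are of
this form. The iterates converge to some $x^*\in F$, and their speed is usually estimated from an
error bound
\begin{equation}\label{eq:eb}
\dist(x,F)\le\psi(\norm{x-Tx})\qquad\text{for all $x$ in a neighborhood of $x^*$.}
\end{equation}

Borwein, Li and Tam \cite{BLT17} obtained rates when $\psi$ is a power function. Liu and
Louren\c{c}o \cite{LL24} extended them to regularly varying $\psi$, under the name of
\emph{Karamata regularity}. They also proved that an averaged operator definable in an o-minimal
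structure always has a definable regularity function with index in $[0,1]$
\cite[Theorem~5.5 and its proof]{LL24}.

We are concerned with the case where the index is one but $\psi(t)/t\to\infty$ as $t\to0_+$. The
model is the \emph{entropic} function $t\ln(1/t)$, which arises from the exponential cone
\cite{LLP23}. Convergence is then faster than any power of $k$, and is called \emph{almost
linear} in \cite{LL20,LL24}. The finer result \cite[Theorem~3.14(iii)]{LL24} estimates the upper
bound from below, but it does not say whether any operator is that slow.

To describe the known bound, put
\begin{equation}\label{eq:Psi0}
\gamma:=\frac{1-\alpha}{\alpha},\qquad \omega(r):=\frac{\psi^{-1}(r)}{r},\qquad
\Psi_0(r):=\int_r^{r_0}\frac{2\,ds}{\gamma\,s\,\omega(s)^2},
\end{equation}
with $r_0>0$ small. At distance $r$ from $F$, one step of \eqref{eq:iter} multiplies the squared
distance by at most $1-\gamma\omega(r)^2$. Hence $\Psi_0(r)+O(1)$ steps suffice to reach distance
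$r$. Specialized to \eqref{eq:iter}, the general bound of \cite[Theorem~3.7]{LL24} is
$10\Psi_0(r)+O(1)$ steps. We ask how far this count can be lowered for definable operators.

The one-step estimate is tight for damped rotations. However, a rotation by a fixed nonzero angle
satisfies a Lipschitzian error bound. To be extremal for $\psi$, an operator has to turn the circle
of radius $r$ by an angle close to $\omega(r)$, and this angle changes with $r$. The change is a
shear, and a nonexpansive map can only shear where it also contracts. An arbitrary operator can
confine the shear to a sparse set of radii. We will see that a definable operator cannot, and that
the correct count is
\begin{equation}\label{eq:Psi}
\Psi(r):=\int_r^{r_0}\frac{ds}{s\,\Lambda(s)},\qquad\text{where}\quad
\Lambda(s):=\frac{\gamma\,\omega(s)^2+s\,\omega'(s)}{2}.
\end{equation}
The two terms of $\Lambda$ have the same order exactly when $\psi(t)$ has the order of
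$t\ln(1/t)$.

We know of no earlier rate that contains the second term. Plane rotations were used by Gu and Yang
\cite{GY20} to show that the residual bound of the proximal point method is tight for each fixed
number of steps. Jia, Shehu and Yao \cite[Theorem~8.7]{JSY26} give sharp power rates for that
method under a growth condition, which assumes a lower bound on the contraction. Here such a
bound has to be derived from \eqref{eq:eb}. Our proof borrows several ideas. Dafermos and Slemrod
\cite{DS73} showed that contraction semigroups are isometric and almost periodic on compact
limit sets, and Lemma~\ref{lem:modes} is a rescaled relative of this fact. It is proved in the
manner of profile decompositions \cite{Ge98}. Lemma~\ref{lem:freq} uses the
Br{\o}ndsted--Rockafellar argument for enlargements of monotone operators \cite{BS99}. Passing
from a sequence of bad points to a definable curve is a standard device, see for example
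\cite{Ku98}. We apply it to the Fourier coefficients of an orbit.

\subsection{Our contributions}
In the following, $\psi$ is definable, has index one and satisfies $\psi(t)/t\to\infty$.
\begin{itemize}
\item[-] If $T$ is definable in the same structure as $\psi$ and satisfies \eqref{eq:eb}, then
$(1+o(1))\Psi(r)$ steps suffice to come within distance $r$ of $x^*$ (Theorem~\ref{thm:upper}).
\item[-] For every such $\psi$ and every $\alpha$, a definable operator on $\R^2$ needs
$(1+o(1))\Psi(r)$ steps (Theorem~\ref{thm:sharp}). So the count in \cite{LL24} has the optimal
order for definable operators if and only if $\psi(t)=O(t\ln(1/t))$
(Corollary~\ref{cor:threshold}). Concrete rates with exact constants are in
Corollary~\ref{cor:rates}.
\item[-] For $\psi(t)=\kappa t\ln^q(1/t)$ with $q\ge1$, a non-definable operator on $\R^2$ needs
$(1+o(1))\Psi_0(r)$ steps (Theorem~\ref{thm:wild}). Thus definability changes the rate itself,
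besides providing a regularity function.
\end{itemize}

Section~\ref{sec:prelim} collects the background. The upper bound is proved in
Section~\ref{sec:upper}. The extremal operators and the concrete rates are in
Section~\ref{sec:examples}.

\section{Preliminaries and basic notions}\label{sec:prelim}
We identify $\E$ with $\R^n$. On $\C^n$, the symbol $\ip{\cdot}{\cdot}$ is the Hermitian product,
linear in its first argument.

\paragraph{Averaged operators.}
An operator is \emph{$\alpha$-averaged} if it equals $(1-\alpha)I+\alpha R$ with $R$
nonexpansive. Such an operator $T$ satisfies
\begin{equation}\label{eq:avg}
\norm{Tx-Ty}^2+\gamma\norm{(I-T)x-(I-T)y}^2\le\norm{x-y}^2,\qquad\forall\,x,y\in\E.
\end{equation}
The iterates \eqref{eq:iter} converge to a point of $F$, and $\norm{x^k-f}$ is nonincreasing for
each $f\in F$. The map $I-T$ is monotone, and $I+\lambda(I-T)$ is onto for $\lambda>0$. See
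\cite{BC17} for these facts.

\paragraph{Definable functions.}
We work with o-minimal structures on the real field and use three results.
\begin{enumerate}
\item[(D1)] A definable function on $(0,a)$ is monotone and of class $C^3$ near $0$, it has a
limit in $[-\infty,\infty]$ at $0_+$, and its derivative is definable \cite{Dri98}. In
particular, if it is positive and tends to $0$, then its derivative is positive near $0$.
\item[(D2)] If $Z\subseteq(0,\infty)\times\R^p$ is definable and $(0,v)$ is in its closure, then
there is a definable map $r\mapsto v(r)$ on some $(0,r_1)$ with $(r,v(r))\in Z$ and $v(r)\to v$ as
$r\to0_+$. This is curve selection \cite{Dri98}, with the curve parametrized by its first
coordinate.
\item[(D3)] Every o-minimal structure has an o-minimal expansion in which $\exp$ and $\arctan$
are definable \cite{Sp99}. So we may assume that $\exp$, and $\sin$ and $\cos$ on bounded
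intervals, are definable.
\end{enumerate}

\paragraph{Regular variation.}
A positive function $f$ is \emph{regularly varying at $0$ with index $\rho$} if
$f(\lambda r)/f(r)\to\lambda^\rho$ as $r\to0_+$ for all $\lambda>0$, and \emph{slowly varying} if
$\rho=0$ \cite{BGT87}. We write
\[
Df(r):=rf'(r).
\]
If $f$ is definable, then $Df/f$ has a limit by (D1). Integrating, we see that $f$ has index
$\rho$ if and only if $Df/f\to\rho$, and that the convergence above is then locally uniform in
$\lambda$.

\begin{definition}[Almost Lipschitzian functions]
A function $\psi$ with $\psi(0)=0$ is \emph{almost Lipschitzian} if, on some interval $(0,a)$, it
is positive, definable in an o-minimal structure and regularly varying with index $1$, and
$\psi(t)/t\to\infty$ as $t\to0_+$.
\end{definition}

Such a function is increasing near $0$, so $\omega$ is well defined. For $x\notin F$ near $x^*$,
\eqref{eq:eb} reads
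\begin{equation}\label{eq:eb2}
\norm{x-Tx}\ge d\,\omega(d),\qquad d:=\dist(x,F).
\end{equation}

\begin{lemma}\label{lem:germs}
Let $\psi$ be almost Lipschitzian. For $r_0$ small enough the following hold, with all limits
taken at $0_+$.
\begin{enumerate}
\item[(i)] The functions $\omega$, $D\omega$ and $\Lambda$ are positive and increasing on
$(0,r_0]$, slowly varying, and tend to $0$. Moreover, $\Lambda=o(\omega)$ and
$\Lambda\Psi\to\infty$.
\item[(ii)] The limit $\chi:=\lim\psi(t)/(t\ln(1/t))$ exists in $[0,\infty]$, and
$D\omega/\omega^2\to\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $D\psi/\psi\to1$, the same is true of $\psi^{-1}$, and so $D\omega=o(\omega)$. Also
$\omega\to0$, so $D\omega>0$ by (D1). L'H\^opital's rule gives
$\lim D^2\omega/D\omega=\lim D\omega/\omega=0$. Hence $D\omega$ and $\Lambda$ are slowly varying,
and they are increasing by (D1). For each $\tau>0$ and small $r$ we have
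$\Lambda(r)\Psi(r)\ge\int_0^\tau\Lambda(r)/\Lambda(e^ur)\,du\to\tau$. This proves (i).

Let $L=\ln(1/r)$. Then $D\omega/\omega^2=d(1/\omega)/dL$ has a limit by (D1), and by L'H\^opital's
rule this is also the limit of $1/(\omega L)$. For $r=\psi(t)$ we have $1/\omega(r)=\psi(t)/t$ and
$L\sim\ln(1/t)$, which proves (ii).
\end{proof}

\section{Definability and convergence rates}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $T$ be an $\alpha$-averaged operator on $\E$ with a fixed point, and let $x^*$ be the limit of
the iterates \eqref{eq:iter}. Suppose that \eqref{eq:eb} holds with an almost Lipschitzian $\psi$,
and that $T$ and $\psi$ are definable in a common o-minimal structure. Then either the iteration
reaches $x^*$ in finitely many steps, or
\[
\liminf_{k\to\infty}\frac{\Psi(\norm{x^k-x^*})}{k}\ge1.
\]
\end{theorem}

Throughout this section we keep these assumptions, translate so that $x^*=0$, and assume that
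$x^k\ne0$ for all $k$. The theorem follows from a local statement.

\begin{proposition}\label{prop:local}
For each $\eta\in(0,1)$ there are $H>0$ and $k_0$ with the following property. For every
$k\ge k_0$ there is an integer $N$ with $1\le N\le H/\Lambda(\norm{x^k})$ and
\[
\norm{x^{k+N}}\le e^{-(1-\eta)N\Lambda(\norm{x^k})}\norm{x^k}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\norm{x^{k_0}}\le r_0$. Define $k_{i+1}=k_i+N$, where $N$ is given by
Proposition~\ref{prop:local} at $k_i$. Since $\Lambda$ is increasing,
\[
\Psi(\norm{x^{k_{i+1}}})-\Psi(\norm{x^{k_i}})\ge
\frac{\ln(\norm{x^{k_i}}/\norm{x^{k_{i+1}}})}{\Lambda(\norm{x^{k_i}})}\ge(1-\eta)(k_{i+1}-k_i).
\]
If $k_i\le k<k_{i+1}$ and $r=\norm{x^{k_i}}$, it follows that
$k\le k_0+\Psi(r)/(1-\eta)+H/\Lambda(r)$. The last term is $o(\Psi(r))$ by
Lemma~\ref{lem:germs}, and $\Psi(r)\le\Psi(\norm{x^k})$. As $\eta$ is arbitrary, the theorem
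follows.
\end{proof}

We prove Proposition~\ref{prop:local} by contradiction. An orbit that is too slow decomposes into
finitely many rotations (Section~\ref{sec:modes}), whose frequencies are asymptotically at least
$\omega$ (Section~\ref{sec:freq}). Definability lets us continue these rotations to nearby scales.
Their frequencies must then change at least as fast as $\omega$ does, and this forces the missing
contraction (Section~\ref{sec:scales}).

\subsection{The frequencies of a slow orbit}\label{sec:modes}
Suppose that Proposition~\ref{prop:local} fails for some $\eta$. Then for each $j$ there is
$k_j\ge j$ such that, with
\[
r_j:=\norm{x^{k_j}},\qquad\delta_j:=\Lambda(r_j),\qquad\xi^j_k:=x^{k_j+k}/r_j,
\]
we have $\norm{\xi^j_k}\ge e^{-(1-\eta)\delta_jk}$ for $0\le k\le j/\delta_j$. Also
$\norm{\xi_k^j}\le1$ for all $k\ge0$.

Limits in $j$, and the symbols $o$ and $O$, refer to a fixed nonprincipal ultrafilter. Thus every
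bounded sequence of vectors converges, every bounded sequence in $L^\infty$ has a weak$^*$ limit,
and a nonnegative sequence either is $O(1)$ or tends to $\infty$. We suppress the index $j$. Put
$a_k:=\xi_k-\xi_{k+1}$ and $\Delta_k:=\norm{\xi_k}^2-\norm{\xi_{k+1}}^2$. By \eqref{eq:avg},
\begin{equation}\label{eq:energy}
\gamma\norm{a_k}^2\le\Delta_k,\qquad\sum_{k\ge0}\Delta_k\le1.
\end{equation}

We identify a sequence $(v_k)$ with the step function $t\mapsto v_{\lfloor t/\delta\rfloor}$ on
$[0,\infty)$. Let $P$ be the weak$^*$ limit of $\norm{\xi_k}^2$. Then
\begin{equation}\label{eq:slow}
e^{-2(1-\eta)t}\le P(t)\le1\qquad\text{for almost every }t>0.
\end{equation}

A \emph{frequency} is a sequence $\theta=(\theta_j)$ in $\R/2\pi\Z$, represented in $(-\pi,\pi]$.
Let $X_\theta\in L^\infty([0,\infty);\C^n)$ be the weak$^*$ limit of $e^{-ik\theta}\xi_k$. We call
$\theta$ \emph{active} if $X_\theta\ne0$, and we write $\theta\equiv\theta'$ if
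$\theta-\theta'=O(\delta)$. If $(\theta'-\theta)/\delta\to c\in\R$, then
$X_{\theta'}(t)=e^{-ict}X_\theta(t)$, so being active is a property of the class. If
$\theta\not\equiv0$, then summing a geometric series shows that $e^{ik\theta}\to0$ weakly$^*$.

A \emph{window} is a smooth function $w\ge0$ with compact support in $(0,\infty)$ and integral
$1$. We write
\[
[v_k]_w:=\delta\sum_{k\ge0}w(\delta k)v_k,\qquad X^w:=\int wX\,dt,\qquad X^{w'}:=\int w'X\,dt.
\]
A frequency $\theta$ is active if and only if $X^w_\theta\ne0$ for some window. Summation by parts
gives $\delta^{-1}[\Delta_k]_w\to\int w'P$ and
\begin{equation}\label{eq:shift}
[e^{-ik\theta}\xi_k]_w=z,\qquad[e^{-ik\theta}\xi_{k+1}]_w=e^{i\theta}(z-\delta g),\qquad
\text{where}\quad z\to X_\theta^w,\quad g\to X_\theta^{w'}.
\end{equation}
Here $g=\sum_k(w(\delta k)-w(\delta k-\delta))e^{-ik\theta}\xi_k$.

\begin{lemma}\label{lem:gram}
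For every $N$ we have
$\sum_{0\le k,l<N}|\ip{\xi_k}{\xi_l}-\ip{\xi_{k+1}}{\xi_{l+1}}|\le5N$.
\end{lemma}
\begin{proof}
Let $h_{kl}:=\norm{\xi_k-\xi_l}^2-\norm{\xi_{k+1}-\xi_{l+1}}^2$, which is nonnegative. Then
\[
2\big(\ip{\xi_k}{\xi_l}-\ip{\xi_{k+1}}{\xi_{l+1}}\big)=\Delta_k+\Delta_l-h_{kl}.
\]
The terms $\Delta_k+\Delta_l$ add up to at most $2N$. Along each of the $2N-1$ diagonals, the sum
of the $h_{kl}$ telescopes and is at most $4$.
\end{proof}

\begin{lemma}\label{lem:modes}
The following statements hold.
\begin{enumerate}
\item[(i)] There are at most $n$ classes of active frequencies.
\item[(ii)] Every active frequency is $O(\sqrt\delta)$.
\item[(iii)] If $\theta^1,\dots,\theta^p$ represent the active classes, then
$P=\sum_l\norm{X_{\theta^l}}^2$ almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z=[e^{-ik\theta}\xi_k]_w$ and $\tilde z=[e^{-ik\tilde\theta}\xi_k]_{\tilde w}$. By
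Lemma~\ref{lem:gram} with $N=O(1/\delta)$, replacing $\xi_k$ by $\xi_{k+1}$ in both averages
changes $\ip{z}{\tilde z}$ by $O(\delta)$. In view of \eqref{eq:shift}, this means that
$(1-e^{i(\theta-\tilde\theta)})\ip{z}{\tilde z}=O(\delta)$. If $\theta\not\equiv\tilde\theta$, we
obtain $\ip{X_\theta^w}{X_{\tilde\theta}^{\tilde w}}=0$. So distinct active classes give nonzero
orthogonal vectors in $\C^n$.

(ii) By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
$[e^{-ik\theta}a_k]_w=O(\sqrt\delta)$. By \eqref{eq:shift}, the same vector equals
$(1-e^{i\theta})z+O(\delta)$. Now choose $w$ with $X_\theta^w\ne0$.

(iii) Consider the uniformly bounded functions
\[
\varrho(t):=\xi_{\lfloor t/\delta\rfloor}-\sum_le^{i\lfloor t/\delta\rfloor\theta^l}X_{\theta^l}(t).
\]
For every frequency $\theta$, the function $e^{-i\lfloor t/\delta\rfloor\theta}\varrho(t)$ tends
to $0$ weakly$^*$. Indeed, the terms with $\theta^l\not\equiv\theta$ tend to $0$, and a term with
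$\theta^l\equiv\theta$ cancels $X_\theta$.

Fix $b>0$ and a coordinate $\varrho_s$ of $\varrho$. Let $f_k$ be the mean of
$1_{[0,b]}\overline{\varrho_s}$ over $[k\delta,(k+1)\delta)$. Applying the previous observation to
a frequency that attains the maximum for each $j$, we get
\[
\varepsilon:=\max_\theta\Big|\delta\sum_kf_ke^{ik\theta}\Big|\to0.
\]
For integers $0\le l\le1/\delta$, let $y_l:=\delta\sum_kf_k\xi_{k+l}$. These sums involve only
$O(1/\delta)$ of the vectors $\xi_k$. Parseval's identity therefore gives
$\sum_l\norm{y_l}^2\le\varepsilon^2O(1/\delta)=o(1/\delta)$. On the other hand,
Lemma~\ref{lem:gram} gives $\norm{y_{l+1}}^2-\norm{y_l}^2=O(\delta)$, uniformly in $l$. If
$\norm{y_0}^2$ had a positive limit, then $\norm{y_l}^2$ would stay above half of that limit for
all $l\le c/\delta$, with a fixed $c>0$. This is impossible, so $y_0\to0$.

Since $y_0=\int_0^b\overline{\varrho_s}\,\xi\,dt$ and $s$ is arbitrary,
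$\int_0^b\ip{\xi}{\varrho}\,dt\to0$. The weak$^*$ convergence above also gives
$\int_0^b\ip{\xi-\varrho}{\varrho}\,dt\to0$. Hence $\varrho\to0$ in $L^2(0,b)$. Finally,
$\norm{\xi-\varrho}^2$ tends weakly$^*$ to $\sum_l\norm{X_{\theta^l}}^2$, because the $\theta^l$
are pairwise inequivalent.
\end{proof}

\subsection{A lower bound on the frequencies}\label{sec:freq}
This is the only place where the error bound is used. We abbreviate $\omega(r_j)$ to $\omega$ and
recall that $\delta=o(\omega)$.

\begin{lemma}\label{lem:freq}
Every active frequency satisfies $\lim|\theta|/\omega\ge1$.
\end{lemma}
\begin{proof}
We first prove a claim. Let $\pi_k\ge0$ be finitely supported weights with $\sum_k\pi_k=1$ and
$\max_k\pi_k=O(\delta)$. Put $\bar\xi=\sum_k\pi_k\xi_k$ and $\bar a=\sum_k\pi_ka_k$. Then
\begin{equation}\label{eq:claim}
\bar\xi\to u\ne0,\quad\bar a/\omega\to v,\quad\ip{u}{v}=0\qquad\Longrightarrow\qquad
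\norm v\ge\norm u.
\end{equation}
Let $A(y):=y-T(ry)/r$, so that $A$ is monotone and $a_k=A(\xi_k)$. Since
$2\ip{a_k}{\xi_k}=\Delta_k+\norm{a_k}^2$, \eqref{eq:energy} gives
\[
\varepsilon:=\sum_k\pi_k\ip{a_k}{\xi_k}-\ip{\bar a}{\bar\xi}=O(\delta)+o(\omega)=o(\omega).
\]
Let $y$ solve $y+A(y)/\omega=\bar\xi+\bar a/\omega$. By monotonicity,
\[
0\le\sum_k\pi_k\ip{a_k-A(y)}{\xi_k-y}=\varepsilon-\omega\norm{\bar\xi-y}^2.
\]
Hence $y\to u$ and $A(y)/\omega\to v$.

For $f\in F$, the sequence $\norm{x^k-f}$ decreases to $\norm f$. So
$2\ip{x^k}{f}\le\norm{x^k}^2$, which gives $\ip{\xi_k}{f}\le r/2$ and then $\ip{u}{f}\le0$. Thus
$d:=\dist(ry,F)$ lies between $r\ip{y}{u}/\norm u$ and $r\norm y$, and $d/r\to\norm u$. By
\eqref{eq:eb2}, $\norm{A(y)}\ge(d/r)\omega(d)$. Slow variation of $\omega$ now yields
\eqref{eq:claim}.

Take $\pi_k$ proportional to $w(\delta k)$. By \eqref{eq:shift}, $\bar\xi\to X_0^w$ and
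$\bar a=O(\delta)$. So \eqref{eq:claim} forces $X_0^w=0$ for every window, and the class of $0$ is
not active.

Now let $\theta$ be active. We may assume that $\theta/\omega\to c\in\R$. Choose $w$ with
$X_\theta^w\ne0$, and choose $\varphi\in\R$ to maximize $\norm{\re(e^{-i\varphi}X_\theta^w)}$.
Then $e^{-i\varphi}X_\theta^w=u+iu'$ with real vectors satisfying $u\ne0$, $\ip{u}{u'}=0$ and
$\norm{u'}\le\norm u$. Take $\pi_k$ proportional to $\delta w(\delta k)(1+\cos(k\theta+\varphi))$.
The normalizing factor tends to $1$ because $\theta\not\equiv0$. By \eqref{eq:shift},
$\bar\xi\to u$ and $\bar a/\omega\to\re(-ic(u+iu'))=cu'$. So \eqref{eq:claim} gives
$|c|\norm{u'}\ge\norm u$, and $|c|\ge1$.
\end{proof}

Real sequences that are $O(\sqrt\delta)$, taken modulo those that are $O(\delta)$, form a
torsion-free abelian group. By Lemma~\ref{lem:modes}, the active classes generate a finitely
generated subgroup, which is therefore free. It is nontrivial, by \eqref{eq:slow} and
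Lemmas~\ref{lem:modes} and~\ref{lem:freq}. Let $\vartheta=(\vartheta_1,\dots,\vartheta_d)$
represent a basis. Then $m\cdot\vartheta\not\equiv0$ for all $m\in\Z^d\setminus\{0\}$. The active
classes are those of $m\cdot\vartheta$ for $m$ in a finite symmetric set
$\M\subset\Z^d\setminus\{0\}$ that generates $\Z^d$. We put
\[
X_m:=X_{m\cdot\vartheta},\qquad p_m:=\norm{X_m}^2,\qquad
\lambda_m:=\lim\frac{(m\cdot\vartheta)^2}{\delta}.
\]
Thus $X_m=0$ for $m\notin\M$, $X_{-m}=\overline{X_m}$, and $P=\sum_{m\in\M}p_m$. Finally, let
\[
\lambda_*:=\lim_{r\to0_+}\frac{\omega(r)^2}{\Lambda(r)},\qquad
\nu_*:=\lim_{r\to0_+}\frac{D\omega(r)}{\Lambda(r)}.
\]
By \eqref{eq:Psi} and Lemma~\ref{lem:freq},
\begin{equation}\label{eq:star}
\gamma\lambda_*+\nu_*=2,\qquad\lambda_m\ge\lambda_*\quad\text{for }m\in\M.
\end{equation}

\subsection{Comparison of nearby scales}\label{sec:scales}
The definability of $T$ enters through the next lemma. The vector $\nu$ in it is the normalized
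rate of change of $\vartheta$ with respect to $\ln r$.

\begin{lemma}\label{lem:main}
There is $\nu\in\R^d$ with $|m\cdot\nu|\ge\nu_*$ for all $m\in\M$ such that, for all $\tau\in\R$
and $\sigma\in\R^d$,
\begin{equation}\label{eq:main}
\sum_{m\in\M}\big(\tau^2+(m\cdot\sigma)^2\big)\big(p_m'+\gamma\lambda_mp_m\big)
+2\tau\sum_{m\in\M}(m\cdot\sigma)(m\cdot\nu)\,p_m\le0
\end{equation}
in the sense of distributions on $(0,\infty)$.
\end{lemma}
\begin{proof}
\emph{Step 1: a definable cone.} Let $\mathcal K$ be the set of finite nonnegative combinations of
the vectors
\[
\big(1,\;x,\;Tx,\;\norm x^2-\norm{Tx}^2\big),\qquad x\in\E.
\]
By Carath\'eodory's theorem $2n+2$ terms suffice, so $\mathcal K$ is definable. Let $(\mu,x,y,E)$
and $(\tilde\mu,\tilde x,\tilde y,\tilde E)$ belong to $\mathcal K$, with $\mu,\tilde\mu>0$.
Summing \eqref{eq:avg} over pairs of terms and using Jensen's inequality, we obtain
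\begin{equation}\label{eq:cone}
\tilde\mu E+\mu\tilde E-2\ip{x}{\tilde x}+2\ip{y}{\tilde y}\ge
\gamma\mu\tilde\mu\Big\|\frac{x-y}{\mu}-\frac{\tilde x-\tilde y}{\tilde\mu}\Big\|^2.
\end{equation}

\emph{Step 2: continuation to all small scales.} For an integer $M$, let
$K_M(\varphi)=\sum_{m\in\Z^d}c_me^{im\cdot\varphi}\ge0$ be the Fej\'er kernel, with
$c_m=\prod_l\max\{1-|m_l|/M,0\}$. We only use $M$ so large that $c_m>0$ on $\M$. Given a window
$w$ and $\varphi\in\R^d$, combine the generators of $\mathcal K$ at the points $x^{k_j+k}$ with
the weights $\delta w(\delta k)K_M(\varphi-k\vartheta)$. By \eqref{eq:shift}, the result is
\begin{equation}\label{eq:Q}
\sum_mc_me^{im\cdot\varphi}\Big(\mu_m,\;rz_m,\;re^{im\cdot\vartheta}(z_m-\delta g_m),\;
r^2\delta E_m\Big)\in\mathcal K,
\end{equation}
where $\mu_m=[e^{-ikm\cdot\vartheta}]_w$ and
$E_m=\delta^{-1}[e^{-ikm\cdot\vartheta}\Delta_k]_w$. All the $E_m$ are bounded, hence convergent,
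and
\begin{equation}\label{eq:limits}
\mu_0\to1,\quad\mu_m\to0\ \ (m\ne0),\quad z_m\to X_m^w,\quad g_m\to X_m^{w'},\quad
E_0\to\int w'P.
\end{equation}
Put $\zeta=\vartheta/\sqrt\delta$, which converges to some $\zeta^\infty$. For $m\in\M$, put
$\ell_m=\omega(r)/|m\cdot\vartheta|$, whose limit is at most $1$ by Lemma~\ref{lem:freq}.

Fix a finite family $\mathcal F_0$ of pairs $(w,M)$ that contains, for each $m\in\M$, a window with
$X_m^w\ne0$. Let $\mathcal F\supseteq\mathcal F_0$ be any finite family of pairs. Consider tuples
made of $r\in(0,r_0)$, a vector $\zeta$ with $\norm{\zeta-\zeta^\infty}\le1$, numbers
$(\ell_m)_{m\in\M}$, and one finite array $(\mu_m,z_m,g_m,E_m)_{c_m>0}$ for each pair in
$\mathcal F$. Let $Z$ be the set of tuples for which, with $\delta:=\Lambda(r)$ and
$\vartheta:=\sqrt\delta\,\zeta$,
\begin{itemize}
\item[-] $\omega(r)=\ell_m|m\cdot\vartheta|$ for all $m\in\M$, and
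\item[-] \eqref{eq:Q} holds for all $\varphi\in[-\pi,\pi]^d$ and all pairs in $\mathcal F$.
\end{itemize}
The set $Z$ is definable by (D3). The orbit provides points of $Z$ that converge to a point with
$r=0$. By (D2), there is a definable curve in $Z$, parametrized by $r$, that tends to the same
point as $r\to0_+$.

In Step 3, all quantities are the definable functions of $r$ given by this curve, and limits are
taken as $r\to0_+$. In particular, \eqref{eq:limits} still holds,
$(m\cdot\vartheta)^2/\delta\to\lambda_m$, and $\vartheta\to0$.

\emph{Step 3: two scales.} Fix $\tau\in\R$ and a pair in $\mathcal F$. Let $\tilde r=e^\tau r$,
and mark values at $\tilde r$ by a tilde. Slow variation gives $\tilde\delta/\delta\to1$. Apply
\eqref{eq:cone} to the elements \eqref{eq:Q} at $(r,\varphi)$ and at $(\tilde r,\varphi+\sigma)$.
Their first components tend to $1$ uniformly. Take the mean over $\varphi$ and divide by
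$2r\tilde r\delta$. Uniformly in $\sigma$, the left-hand side becomes
\begin{equation}\label{eq:lhs}
\cosh\tau\int w'P+o(1)-\sum_mc_m^2e^{-im\cdot\sigma}S_m,
\end{equation}
where
\begin{align*}
S_m&:=\delta^{-1}\Big(\ip{z_m}{\tilde z_m}-e^{im\cdot(\vartheta-\tilde\vartheta)}
\ip{z_m-\delta g_m}{\tilde z_m-\tilde\delta\tilde g_m}\Big)\\
&\phantom{:}=\frac{1-e^{im\cdot(\vartheta-\tilde\vartheta)}}{\delta}\ip{z_m}{\tilde z_m}
+2\re\ip{X_m^{w'}}{X_m^w}+o(1).
\end{align*}
The difference of the second and third components of \eqref{eq:Q} is
\[
r\sqrt\delta\,\Big(\sum_mc_me^{im\cdot\varphi}(-im\cdot\zeta^\infty)X_m^w+o(1)\Big).
\]
Hence the right-hand side tends to
\begin{equation}\label{eq:rhs}
\gamma\sum_{m\in\M}c_m^2\lambda_m\big(\cosh\tau-\cos(m\cdot\sigma)\big)\norm{X_m^w}^2.
\end{equation}

As a function of $\sigma$, \eqref{eq:lhs} is nonnegative. Its mean is $O(1)$, because $S_0=O(1)$.
So all of its Fourier coefficients are $O(1)$, and $S_m=O(1)$ whenever $c_m>0$. Using the pairs in
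$\mathcal F_0$, we get $m\cdot(\tilde\vartheta-\vartheta)=O(\delta)$ for all $m\in\M$. Since $\M$
generates $\Z^d$, it follows that $\tilde\vartheta-\vartheta=O(\delta)$.

By (D1), $\nu:=\lim D\vartheta/\Lambda$ exists in $[-\infty,\infty]^d$. For $\tau\ne0$, slow
variation of $\Lambda$ gives
\[
\frac{\tilde\vartheta-\vartheta}{\delta}
=\int_0^\tau\frac{D\vartheta(e^ur)}{\Lambda(e^ur)}\,\frac{\Lambda(e^ur)}{\Lambda(r)}\,du
\to\tau\nu.
\]
Therefore $\nu$ is finite, and
$S_m\to i\tau(m\cdot\nu)\norm{X_m^w}^2+2\re\ip{X_m^{w'}}{X_m^w}$. Comparing \eqref{eq:lhs} with
\eqref{eq:rhs}, we obtain, for all $\tau$ and $\sigma$,
\begin{multline}\label{eq:I}
\cosh\tau\int w'P\ \ge\ \sum_{m\in\M}c_m^2\Big(2\cos(m\cdot\sigma)\re\ip{X_m^{w'}}{X_m^w}
+\tau(m\cdot\nu)\sin(m\cdot\sigma)\norm{X_m^w}^2\\
+\gamma\lambda_m\big(\cosh\tau-\cos(m\cdot\sigma)\big)\norm{X_m^w}^2\Big).
\end{multline}

Next, let $m\in\M$ and $\varepsilon\in(0,1)$. Since $\lim\ell_m\le1$, the definable function
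$|m\cdot\vartheta|-(1-\varepsilon)\omega$ is positive near $0$. It tends to $0$, so its derivative
is positive by (D1). Thus $|m\cdot D\vartheta|\ge(1-\varepsilon)D\omega$ near $0$, and
\begin{equation}\label{eq:nu}
|m\cdot\nu|\ge\nu_*\qquad\text{for all }m\in\M.
\end{equation}

\emph{Step 4: one vector $\nu$ for all windows.} Let $N(\mathcal F)$ be the set of $\nu\in\R^d$
that satisfy \eqref{eq:nu}, and satisfy \eqref{eq:I} for all $\tau$, $\sigma$ and all pairs in
$\mathcal F$. It is closed, and Step 3 shows that it is nonempty. It is also bounded. Indeed, for
$\tau=1$, \eqref{eq:I} says that a trigonometric polynomial in $\sigma$, whose mean does not depend
on $\nu$, is nonnegative. This bounds its coefficient $c_m^2(m\cdot\nu)\norm{X_m^w}^2$ for each
$m\in\M$, and the pairs in $\mathcal F_0$ then bound $\nu$. By the finite intersection property, a
single $\nu$ works for all pairs $(w,M)$. Letting $M\to\infty$, we may replace $c_m$ by $1$ in
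\eqref{eq:I}.

\emph{Step 5: removing the window.} Let $w_h$ be a mollifier supported in $(-h,h)$, and take
$w=w_h(\cdot-t)$ with $t>h$. As functions of $t$,
\[
2\re\ip{X_m^{w'}}{X_m^w}=-\frac{d}{dt}\norm{X_m^w}^2,\qquad\int w'P=-\frac{d}{dt}\int wP.
\]
As $h\to0$, we have $\norm{X_m^w}^2\to p_m$ and $\int wP\to\sum_mp_m$ in $L^1_{\rm loc}$. So, as
distributions,
\[
\sum_{m\in\M}\big(\cosh\tau-\cos(m\cdot\sigma)\big)\big(p_m'+\gamma\lambda_mp_m\big)
+\tau\sum_{m\in\M}(m\cdot\nu)\sin(m\cdot\sigma)\,p_m\le0.
\]
Replace $(\tau,\sigma)$ by $(\varepsilon\tau,\varepsilon\sigma)$, divide by $\varepsilon^2/2$ and
let $\varepsilon\to0$. This gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\nu$ be as in Lemma~\ref{lem:main}, and put
\[
U(t):=e^{\gamma\lambda_*t}P(t),\qquad V(t):=e^{\gamma\lambda_*t}\sum_{m\in\M}(m\cdot\nu)^2p_m(t).
\]
Take $\sigma=s\nu$ in \eqref{eq:main}. Since $\lambda_m\ge\lambda_*$ and $p_m\ge0$, we obtain
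\begin{equation}\label{eq:UV}
\tau^2U'+s^2V'+2\tau sV\le0\qquad\text{for all }\tau,s\in\R,
\end{equation}
as distributions. In particular, $U$ and $V$ have nonincreasing representatives. We claim that
$U(t)\le Ce^{-\nu_*t}$ for $t\ge1$ and some $C$. This is clear if $\nu_*=0$.

Let $\nu_*>0$. Then $V\ge\nu_*^2U>0$ almost everywhere. Taking absolutely continuous parts, we see
that at almost every $t$ the inequality \eqref{eq:UV} holds for the pointwise derivatives and all
rational $\tau,s$. Hence $|U'||V'|\ge V^2$, and
\[
-(\ln UV)'=\frac{|U'|}{U}+\frac{|V'|}{V}\ge2\sqrt{\frac{V}{U}}\ge2\nu_*
\qquad\text{almost everywhere.}
\]
As $\ln UV$ is nonincreasing, it follows that $\nu_*^2U^2\le UV=O(e^{-2\nu_*t})$. This proves the
claim.

By \eqref{eq:star}, we conclude that $P(t)\le Ce^{-2t}$ for almost every $t\ge1$. This contradicts
\eqref{eq:slow}.
\end{proof}

\section{Extremal examples and concrete rates}\label{sec:examples}

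\subsection{Rotations with a variable angle}
We identify $\R^2$ with $\C$ and put $\beta:=1/(2\alpha)$, so that $2\beta-1=\gamma$.

\begin{lemma}\label{lem:radial}
Let $b,\theta:(0,\infty)\to(0,\infty)$ be locally Lipschitz and tend to $0$ at $0_+$. Put
$h:=b+i\theta$ and $\Gamma:=b+\gamma\theta^2/2$. Suppose that $h$, $Dh$ and $D\Gamma/\Gamma$ are
bounded and that
\begin{equation}\label{eq:mono}
4b\,(b+Db)\ge(D\theta)^2\qquad\text{almost everywhere.}
\end{equation}
Then $T(0):=0$ and
\[
T\big((1+\beta h(|y|))\,y\big):=\big(1+(\beta-1)h(|y|)\big)\,y,\qquad y\ne0,
\]
define an $\alpha$-averaged operator on $\C$ with $\Fix T=\{0\}$. For $x=(1+\beta h(|y|))y$,
\begin{equation}\label{eq:res}
\frac{|x-Tx|}{|x|}=\frac{|h(|y|)|}{|1+\beta h(|y|)|}.
\end{equation}
If $x^0\ne0$, then the iterates never vanish and $\int_{|x^k|}^1ds/(s\Gamma(s))\sim k$.
\end{lemma}
\begin{proof}
The map $B(y):=h(|y|)y$ is Lipschitz. In the polar frame, the symmetric part of its Jacobian is
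\[
\begin{pmatrix}b+Db&D\theta/2\\D\theta/2&b\end{pmatrix},
\]
which is positive semidefinite almost everywhere by \eqref{eq:mono}. So $B$ is monotone and
continuous. By Minty's theorem, $J:=(I+\beta B)^{-1}$ is defined everywhere and $2J-I$ is
nonexpansive \cite{BC17}. The operator in the statement is $(1-\alpha)I+\alpha(2J-I)$, and
\eqref{eq:res} is immediate. Since $\theta>0$, neither $x-Tx$ nor $Tx$ vanishes for $x\ne0$.
Finally, with $h$, $b$ and $\Gamma$ evaluated at $|y|$,
\[
\frac{|Tx|^2}{|x|^2}=1-\frac{2b+\gamma|h|^2}{|1+\beta h|^2}=1-(2+o(1))\Gamma
\qquad\text{as }x\to0.
\]
The ratios $|y|/|x|$ and $|Tx|/|x|$ tend to $1$, and $D\Gamma/\Gamma$ is bounded. Hence each step
increases the integral by $1+o(1)$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\psi$ be almost Lipschitzian and let $\alpha\in(0,1)$. There is an $\alpha$-averaged operator
$T$ on $\R^2$, definable in the same structure as $\psi$, such that $\Fix T=\{0\}$, \eqref{eq:eb}
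holds with $x^*=0$, and $\Psi(\norm{x^k})\sim k$ for every $x^0\ne0$.
\end{theorem}
\begin{proof}
On a small interval $(0,r_1]$, let $\theta:=\omega+\omega^2$ and $b:=D\theta/2$. Extend both
functions by constants to $[r_1,\infty)$. Since $b$ is definable, positive and tends to $0$, we
have $Db\ge0$ for $r_1$ small. So \eqref{eq:mono} holds. By Lemma~\ref{lem:germs},
$\Gamma\sim\Lambda$ is slowly varying, and the remaining assumptions of Lemma~\ref{lem:radial}
hold. The resulting operator is definable and satisfies $\Psi(|x^k|)\sim k$.

To check the error bound, write $\omega=\omega(|y|)$. Since $b=o(\omega)$, we have
$|1+\beta h|=1+o(\omega)$. As $D\omega/\omega$ is bounded, $\omega(|x|)=\omega(1+o(\omega))$. By
\eqref{eq:res},
\[
|x-Tx|/|x|\ge\omega(1+\omega)(1-o(\omega))\ge\omega(|x|)
\]
for small $x$. This is \eqref{eq:eb2}.
\end{proof}

In the next example, the angle changes almost only near the radii $e^{-j^2}$.

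\begin{theorem}[Definability is needed]\label{thm:wild}
Let $\psi(t)=\kappa t\ln^q(1/t)$ near $0$, with $\kappa>0$ and $q\ge1$, and let $\alpha\in(0,1)$.
There is an $\alpha$-averaged operator $T$ on $\R^2$ such that $\Fix T=\{0\}$, \eqref{eq:eb} holds
with $x^*=0$, and $\Psi_0(\norm{x^k})\sim k$ for every $x^0\ne0$.
\end{theorem}
\begin{proof}
We use the variable $L=\ln(1/r)$, so that $D=-d/dL$. For $t=\psi^{-1}(r)$ we have
$1/\omega(r)=\kappa\ln^q(1/t)$, and so $\omega\sim\kappa^{-1}L^{-q}$ and
$\omega\le\kappa^{-1}L^{-q}$ for large $L$. Put
\[
\Omega(L):=\kappa^{-1}L^{-q}(1+L^{-1/4}),\qquad
\epsilon_j:=\Omega(j^2)-\Omega((j+1)^2)=O(j^{-2q-1}),
\]
and define, for $L\in\R$,
\[
b(L):=\frac14\sum_{j\ge1}\epsilon_je^{-|L-j^2|/2},\qquad\theta(L):=\int_L^\infty b(u)\,du.
\]
Then $D\theta=b$ and $|Db|\le b/2$, so the assumptions of Lemma~\ref{lem:radial} hold.

The $j$th term of $b$ has integral $\epsilon_j$. If $l^2\le L<(l+1)^2$, then the terms with
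$j\ge l+2$ contribute their full integrals to $\theta(L)$, and those with $j\le l-1$ contribute
nothing, up to a total error $O(e^{-l})$. Hence
\[
\theta(L)=\Omega(L)+O(L^{-q-1/2}),\qquad b(L)=O(L^{-q-1/2}).
\]
Since $q\ge1$, we have $|1+\beta h|=1+O(1/L)$. For $|y|=e^{-L}$ small, the ratio \eqref{eq:res} is
therefore at least $\kappa^{-1}L^{-q}(1+L^{-1/4}/2)$, which exceeds $\omega(|x|)$. This proves
\eqref{eq:eb}.

If $L$ is at distance at least $L^{1/4}$ from every square, then
$b(L)=O(e^{-L^{1/4}/2})=o(\theta^2)$. These $L$ form a set of density one. On it
$1/\Gamma\sim2\kappa^2L^{2q}/\gamma$, and everywhere $1/\Gamma=O(L^{2q})$. Hence
$\int_r^1ds/(s\Gamma(s))\sim\Psi_0(r)$, and Lemma~\ref{lem:radial} gives the result.
\end{proof}

\subsection{The transition at the entropic error bound}
By Theorems~\ref{thm:upper} and~\ref{thm:sharp}, $\Psi$ is the exact worst-case asymptotic count
for definable operators. We now compare it with the count $10\Psi_0+O(1)$ of
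\cite[Theorem~3.7]{LL24}.

\begin{corollary}\label{cor:threshold}
Let $\psi$ be almost Lipschitzian and let $\chi=\lim_{t\to0_+}\psi(t)/(t\ln(1/t))\in[0,\infty]$.
Then
\[
\lim_{r\to0_+}\frac{\Psi(r)}{\Psi_0(r)}=\frac{\gamma}{\gamma+\chi}.
\]
In particular, $\Psi_0$ has the optimal order for definable operators if and only if
$\chi<\infty$. It has the optimal leading constant if and only if $\chi=0$.
\end{corollary}
\begin{proof}
The ratio of the integrands is $\gamma/(\gamma+D\omega/\omega^2)$, and both integrals diverge.
Apply Lemma~\ref{lem:germs}(ii).
\end{proof}

\begin{corollary}[Concrete rates]\label{cor:rates}
Let $T$ be an $\alpha$-averaged operator on $\E$ with a fixed point, definable in some o-minimal
structure. Suppose that \eqref{eq:eb} holds with $\psi(t)=\kappa t\ln^q(1/t)$ near $0$, where
$\kappa,q>0$. Then $\norm{x^k-x^*}\le\exp(-(1-o(1))R(k))$, where
\[
R(k):=\begin{cases}
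\Big(\dfrac{(2q+1)\gamma}{2\kappa^2}\,k\Big)^{1/(2q+1)}&\text{if }q<1,\\[3mm]
\Big(\dfrac{3(\gamma+\kappa)}{2\kappa^2}\,k\Big)^{1/3}&\text{if }q=1,\\[3mm]
\Big(\dfrac{q(q+2)}{2\kappa}\,k\Big)^{1/(q+2)}&\text{if }q>1.
\end{cases}
\]
For all $\alpha$, $\kappa$ and $q$, some such operator on $\R^2$ satisfies
$\dist(x^k,F)=\exp(-(1+o(1))R(k))$.
\end{corollary}
\begin{proof}
By (D3), $T$ and $\psi$ are definable in a common structure. With $L=\ln(1/r)$ we have
$\omega\sim\kappa^{-1}L^{-q}$. By (D1) and L'H\^opital's rule,
$D\omega\sim q\kappa^{-1}L^{-q-1}$. Hence
\[
\Lambda\sim\frac{\gamma}{2\kappa^2L^{2q}}+\frac{q}{2\kappa L^{q+1}}.
\]
Integrating $1/\Lambda$ with respect to $L$ gives $R(\Psi(r))\sim L$ in each of the three cases.
Now apply Theorems~\ref{thm:upper} and~\ref{thm:sharp}.
\end{proof}

For $q>1$, the function $R$ does not depend on $\alpha$: to leading order, all of the contraction
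is forced by the shear. By contrast, the orbits in Theorem~\ref{thm:wild} satisfy
\[
\ln(1/\norm{x^k})\sim\Big(\frac{(2q+1)\gamma}{2\kappa^2}\,k\Big)^{1/(2q+1)}.
\]
By Corollary~\ref{cor:rates}, the operators of that theorem are not definable in any o-minimal
structure.

\begin{remark}[Scope]
The upper bound applies to the Douglas--Rachford method for two intersecting definable closed
convex sets whenever its operator satisfies \eqref{eq:eb} with an almost Lipschitzian $\psi$
definable in the same structure. For $\alpha=1/2$, the operator of Theorem~\ref{thm:sharp} is a
resolvent, so the bound is exact for the proximal point method on definable monotone inclusions.
We do not claim that it is attained by the Douglas--Rachford operator of two sets. All results
concern a single operator and its own regularity function, rather than the joint regularity
function of several operators. The $o(1)$ terms may depend on the operator and on the orbit, and
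the proof gives no estimate for them.
\end{remark}

\end{document}
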